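# A Sharp Nonsingularity Theorem for the Hidden Variable Tensor Dixon Resultant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hidden variable tensor Dixon resultant of Graf and Townsend converts a polynomial multiparameter eigenvalue problem (PMEP) in $d$ variables into a univariate matrix polynomial $R$. They proved that $R$ is nonsingular for generic problems when $d\le3$ and checked $d\le10$ by computer. For every $d\ge2$, all matrix sizes, and all positive degree bounds $\tau_1,\dots,\tau_d$, we show that $\det R$ is, up to sign, the multihomogeneous resultant of the determinants of the equations. We then find the exact codimension of the set of problems for which $R$ is singular. When all coefficients are $n\times n$, it is $dn\tau_d+1$. We also determine the local Smith form of $R$ at every value of the hidden variable above which there are finitely many solutions, counting those at infinity. We give applications to generic sparse and total degree problems.

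## 1. Introduction

Models of aeroelastic flutter, delay equations, and leaky waves lead to polynomial multiparameter eigenvalue problems (PMEPs); see [1]. These are systems

$$P_i(x_1,\dots,x_d)\mathbf v_i=0,\qquad 1\le i\le d,\tag{1}$$

in which $P_i$ is an $n_i\times n_i$ complex matrix polynomial of degree at most $\tau_k\ge1$ in $x_k$. A solution is a point of $\mathbb C^d$ at which every $P_i$ is singular.

Graf and Townsend [1] solve (1) through a matrix polynomial $R(x_d)$, the hidden variable tensor Dixon resultant. The basic form of their method needs $R$ to be nonsingular, meaning $\det R\not\equiv0$. Their main theorem establishes this for generic coefficients when $d\le3$. They verify it symbolically for $4\le d\le10$ and conjecture it for all $d$. Even the conjecture would leave open which problems make $R$ singular and how rare they are.

We answer both questions for every $d\ge2$. Theorem 1 shows that every problem (1) satisfies

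$$\det R(x_d)=\pm\operatorname{Res}_{x_1,\dots,x_{d-1}}(\det P_1,\dots,\det P_d).$$

Order the data so that $n_1\le\dots\le n_d$ and $\tau_1\le\dots\le\tau_{d-1}$. Theorem 2, our main result, shows that the problems with singular $R$ form an algebraic set of codimension exactly

$$\kappa=1+\min_{1\le r\le d}\ (n_1+\dots+n_r)\Big((\tau_d+1)\prod_{k=1}^{d-r}(\tau_k+1)-1\Big).\tag{2}$$

The conjecture in [1] says that this codimension is at least $1$. That weaker statement can also be deduced from known scalar results, as we explain in Section 2.2.

Theorem 3 gives the local Smith form of $R$, singular or not, at each value of $x_d$ with finitely many solutions above it, including those at infinity. It follows that for generic problems all eigenvalues of $R$ are simple and none is spurious.

### 1.1. Solutions at Infinity

Throughout, we write

$$m=d-1,\quad \mathbf x=(x_1,\dots,x_m),\quad y=x_d,\quad N=\prod_{i=1}^dn_i,\quad \mu=m!\prod_{k=1}^m\tau_k.$$

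We let $\mathbf x$ range over $X=(\mathbb P^1)^m$. Near a point with $x_k=\infty$, we put $x_k=1/u_k$ and multiply $P_i$ by $u_k^{\tau_k}$. Other polynomials are treated in the same way, using their stated degree bounds. An *extended solution* is a point of $X\times\mathbb C$ at which every $P_i$ is singular. A property is *generic* if it holds outside a proper algebraic subset of the coefficient space.

### 1.2. Structure of the Paper

Section 2 recalls the construction and related work. Sections 3, 4, and 5 treat the determinant, the codimension, and the Smith form. Section 6 applies the results to structured problems, and Section 7 revisits two examples from [1].

## 2. Background

### 2.1. The Hidden Variable Tensor Dixon Resultant

Let $W$ be the space of tuples $Q=(Q_1,\dots,Q_d)$, where $Q_i(\mathbf x)$ is $n_i\times n_i$ of degree at most $\tau_k$ in $x_k$. Put $\mathbf z_c=(t_1,\dots,t_c,s_{c+1},\dots,s_m)$ for $0\le c\le m$. The Dixon function of [1] is

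$$f_Q(s,t)=\frac{\sum_{\sigma\in S_d}\operatorname{sgn}(\sigma)\,Q_1(\mathbf z_{\sigma(1)-1})\otimes\dots\otimes Q_d(\mathbf z_{\sigma(d)-1})}{\prod_{k=1}^m(s_k-t_k)}.\tag{3}$$

It is a polynomial of degree at most $k\tau_k-1$ in $s_k$ and at most $\beta_k=(d-k)\tau_k-1$ in $t_k$. Let $D(Q)$ be its coefficient matrix, with block columns indexed by the monomials in $s$ and block rows by those in $t$. This matrix has order $N\mu$ and is linear in each $Q_i$. The resultant of [1] is

$$R(y)=D(P(\cdot,y)).$$

By [1, Proposition 2], a solution $(\mathbf x^*,y^*)$ with eigenvectors $\mathbf v_i$ gives a block Vandermonde vector in $\ker R(y^*)$. Its blocks are $(\mathbf x^*)^\alpha\,\mathbf v_1\otimes\dots\otimes\mathbf v_d$.

The construction extends Atkinson's operator determinants [2]. For $d=2$ it is the tensor Bézoutian, which is known to detect common eigenvalues of two matrix polynomials [3, 4].

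### 2.2. The Multihomogeneous Resultant

Let $q_1,\dots,q_d$ be scalar polynomials with $\deg_{x_k}q_i\le e_i\tau_k$, where $e_i\ge1$. Their resultant $\operatorname{Res}(q_1,\dots,q_d)$ is a polynomial in their coefficients. It has coprime integer coefficients, is irreducible over $\mathbb C$, and has the following properties [5, Chapters 3 and 8], [6].

- **(R1)** Over any algebraically closed field containing $\mathbb C$, it vanishes exactly when the $q_i$ have a common zero in $X$.
- **(R2)** It is homogeneous of degree $\mu\prod_{j\ne i}e_j$ in $q_i$.
- **(R3)** It is multiplicative in each argument, up to sign.

When all $n_i=1$, the identity $\det D=\pm\operatorname{Res}$ is known. It appears in Saxena's thesis [7], although the authors of [1] could not verify one step there. Dickenstein and Emiris [8, Section 6] prove it using the complexes of Weyman and Zelevinsky [9]. Applied to $P_i=p_iI_{n_i}$, this identity already implies generic nonsingularity for all $d$. We include a direct proof of the step in question as Proposition 1.

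### 2.3. Singular Matrix Polynomials and Multiplicities

For $d=1$, formula (2) gives the known codimension $n\tau_1+1$ of the singular $n\times n$ matrix polynomials; see Waterhouse [10] for pencils and Dmytryshyn and Dopico [11] for higher degree. Tseng [12] studies the related locus of scalar forms on projective space with excess intersection. Here the hypersurfaces are determinantal, and codimension is measured in the space of matrix coefficients.

For scalar systems, Busé, Chardin, and Nemati [13] relate the corank of elimination matrices to the number of solutions. Lindy and Noferini [14] study Smith forms of Sylvester and Bézout matrices of two bivariate polynomials. Our proof in Section 5 adapts the cohomological method of [8, 9, 15] to matrix coefficients.

## 3. The Determinant of the Tensor Dixon Resultant

We start with the scalar form of the test system used in [1, 7]. The factorization in the proof is classical; compare [16, Lemma 3].

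**Proposition 1.** *Let $q_i=\prod_{k=1}^m(x_k^{\tau_k}-a_i)$ for $1\le i\le d$. Then $\det D(q)=\pm\prod_{i<j}(a_i-a_j)^\mu$.*

*Proof.* Put $u_k=s_k^{\tau_k}$ and $v_k=t_k^{\tau_k}$. The numerator of (3) is $\det[g_c(a_i)]$, where

$$g_c(a)=\prod_{k\le c}(v_k-a)\prod_{k>c}(u_k-a),\qquad 0\le c\le m.$$

It equals $\pm\Gamma\prod_{i<j}(a_i-a_j)$, where $\Gamma$ is the determinant of the coefficients of $g_0,\dots,g_m$. For $1\le c\le m$, replace $g_{c-1}$ by

$$g_{c-1}-g_c=(u_c-v_c)\prod_{k<c}(v_k-a)\prod_{k>c}(u_k-a).$$

Only $g_m$ still has degree $m$. After removal of the factors $u_c-v_c$, the others are the polynomials of the same kind for $(u_2,\dots,u_m)$ and $(v_1,\dots,v_{m-1})$. Induction gives $\Gamma=\pm\prod_{j\le k}(u_k-v_j)$, so

$$f_q=\pm\prod_{i<j}(a_i-a_j)\cdot\prod_k\frac{s_k^{\tau_k}-t_k^{\tau_k}}{s_k-t_k}\cdot\Pi(u,v),\qquad \Pi(u,v)=\prod_{j<k}(u_k-v_j).$$

The polynomial $\Pi$ has degree $k-1$ in $u_k$ and $m-k$ in $v_k$, so its coefficient matrix $C$ has order $m!$. Sort the exponents of $s_k$ and $t_k$ by their residues modulo $\tau_k$. Up to row and column permutations, $D(q)$ is then a direct sum of $\tau_1\cdots\tau_m$ copies of $\pm\prod_{i<j}(a_i-a_j)\,C$.

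It remains to show that $\det C=\pm1$. We use an evaluation familiar from the theory of double Schubert polynomials. Fix a prime $p$ and distinct $b_1,\dots,b_m\in\overline{\mathbb F}_p$. For $\sigma,\pi\in S_m$, evaluate $\Pi$ at $u_k=b_{\sigma(k)}$ and $v_k=b_{\pi(k)}$. The value is nonzero exactly when $\sigma(k)\ne\pi(j)$ for all $j<k$. Taking $k=m,m-1,\dots$ in turn shows that this means $\sigma=\pi$.

The matrix of these values is therefore diagonal and invertible. It has the form $V_1CV_2$ with $V_1,V_2$ square, so $p\nmid\det C$. Since $p$ was arbitrary, $\det C=\pm1$. ∎

Next we locate the columns of $D(Q)$. Write

$$\widehat Q_i=I_{n_1}\otimes\dots\otimes Q_i\otimes\dots\otimes I_{n_d}.$$

We regard a column of $D(Q)$ as a vector of $N$ polynomials in $t$ with degree bounds $\beta_k$. It can then be evaluated on $X$ as in Section 1.1.

**Proposition 2.** *Near each point of $X$, every column of $D(Q)$ has the form $\sum_i\widehat Q_i\mathbf g_i$ with vectors $\mathbf g_i$ of regular functions. This also holds when the coefficients of $Q$ are indeterminates, with $\mathbf g_i$ polynomial in them.*

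*Proof.* Values of $\widehat Q_i$ and $\widehat Q_j$ commute when $i\ne j$. In each term of (3), move the factor evaluated at $\mathbf z_m=t$ to the left. This gives

$$\prod_k(s_k-t_k)\,f_Q(s,t)=\sum_i\widehat Q_i(t)\,C_i(s,t),\qquad \deg_{t_k}C_i\le(m-k)\tau_k.$$

Since $1+\beta_k=\tau_k+(m-k)\tau_k$, the identity remains valid in the charts at infinity.

Fix $\xi\in X$ and take $s\in\mathbb C^m$ with $s_k\ne\xi_k$ for all $k$. The product on the left is a unit near $\xi$, so the columns of $f_Q(s,\cdot)$ have the required form. Such points $s$ are Zariski dense. Hence each coefficient of $f_Q$ with respect to $s$ is a complex linear combination of finitely many of these values. ∎

Define

$$\rho(Q)=\operatorname{Res}(\det Q_1,\dots,\det Q_d),$$

where $\det Q_i$ has degree bounds $n_i\tau_k$.

**Theorem 1.** *Let $d\ge2$. The polynomial $\rho$ on $W$ is nonzero and squarefree, and $\det D=\pm\rho$. Consequently every PMEP (1) satisfies*

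$$\det R(y)=\pm\operatorname{Res}\big(\det P_1(\cdot,y),\dots,\det P_d(\cdot,y)\big),$$

*and $\det R(y^*)=0$ if and only if $y^*$ is the last coordinate of an extended solution.*

*Proof.* By (R2), $\rho$ is homogeneous of degree $dN\mu$. On diagonal tuples $Q_i=\operatorname{diag}(q_{i1},\dots,q_{in_i})$, property (R3) gives

$$\rho(Q)=\pm\prod_{j_1,\dots,j_d}\operatorname{Res}(q_{1j_1},\dots,q_{dj_d}).$$

The factors are irreducible and involve different sets of variables, so this restriction is nonzero and squarefree. A repeated factor of $\rho$ would be homogeneous of positive degree and would restrict to a repeated factor of the same degree. Thus $\rho$ is squarefree.

Suppose $\rho(Q)=0$. By (R1), there are $\xi\in X$ and nonzero $\mathbf w_i$ with $\mathbf w_i^\top Q_i(\xi)=0$. The functional

$$\mathbf g\mapsto(\mathbf w_1\otimes\dots\otimes\mathbf w_d)^\top\mathbf g(\xi)$$

is nonzero, and it annihilates every column of $D(Q)$ by Proposition 2. Hence $\det D$ vanishes wherever $\rho$ does, so $\rho$ divides $\det D$. Comparing degrees gives $\det D=\gamma\rho$ for a constant $\gamma$.

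If all $n_i=1$, then $\gamma$ is an integer, because $\operatorname{Res}$ has coprime integer coefficients. By Proposition 1, $\gamma$ divides every coefficient of $\prod_{i<j}(a_i-a_j)^\mu$, so $\gamma=\pm1$.

For general sizes, take $Q_i=q_iI_{n_i}$. Then $D(Q)=D(q)\otimes I_N$ and $\rho(Q)=\pm\operatorname{Res}(q)^N$, so again $\gamma=\pm1$. ∎

Thus $R$ is singular exactly when there is an extended solution above every value of $y$. When $R$ is nonsingular, its spurious finite eigenvalues all come from solutions at infinity.

## 4. The Codimension of the Singular Problems

The proof of (2) is an induction, and it needs a separate degree in $y$ for each equation. Let $\mathcal P_i(e)$ be the space of $n_i\times n_i$ matrix polynomials of degree at most $\tau_k$ in $x_k$, for $k\le m$, and at most $e$ in $y$. For $\delta\in\mathbb Z_{\ge0}^d$, put

$$\mathcal P_\delta=\prod_i\mathcal P_i(\delta_i),\qquad \Sigma_\delta=\{P\in\mathcal P_\delta:\rho(P(\cdot,y))\equiv0\}.$$

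By Theorem 1, $\Sigma_\delta$ is the set of problems with singular $R$. In this section we also allow $d=1$, where $X$ is a point and $\rho=\det$.

Let $\mathbb K$ be an algebraic closure of $\mathbb C(y)$. By (R1),

$$P\in\Sigma_\delta\iff \det P_1,\dots,\det P_d\text{ have a common zero in }X(\mathbb K).\tag{4}$$

Call $(I,J)$ *admissible* if $\emptyset\ne I\subseteq\{1,\dots,d\}$, $J\subseteq\{1,\dots,m\}$, and $|I|+|J|=d$. Set

$$h_J=\prod_{k\in J}(\tau_k+1),\qquad \kappa_{I,J}(\delta)=1+\sum_{i\in I}n_i\big((\delta_i+1)h_J-1\big).$$

Let $\kappa(\delta)$ be the minimum of $\kappa_{I,J}(\delta)$ over admissible pairs. Each pair corresponds to a family of singular problems.

**Proposition 3.** *For every admissible pair, $\operatorname{codim}\Sigma_\delta\le\kappa_{I,J}(\delta)$.*

*Proof.* Let $S=\{1,\dots,m\}\setminus J$, so that $|S|=|I|-1$. Let $Y$ consist of the triples $(P,a,([\mathbf v_i])_{i\in I})$, with $P\in\mathcal P_\delta$, $a\in\mathbb C^S$, and $[\mathbf v_i]\in\mathbb P^{n_i-1}$, such that

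$$P_i|_{x_S=a}\,\mathbf v_i\equiv0\qquad(i\in I).$$

For fixed $a$ and $\mathbf v_i$, these are $\sum_{i\in I}n_i(\delta_i+1)h_J$ independent linear conditions. Thus $Y$ is a vector bundle over an irreducible base of dimension $\sum_{i\in I}n_i-1$. It is irreducible, and

$$\dim Y=\dim\mathcal P_\delta-\kappa_{I,J}(\delta).$$

For a point of $Y$, the determinants indexed by $I$ vanish on $\{a\}\times(\mathbb P^1)^J$. There are $|J|$ other determinants. Over $\mathbb K$, each of them vanishes on this variety or cuts out an ample divisor, so they have a common zero. By (4), $Y$ projects into $\Sigma_\delta$.

Finally, choose the $P_i$ with $i\in I$ to be $\operatorname{diag}(0,1,\dots,1)$ and $\operatorname{diag}(x_k,1,\dots,1)$ for $k\in S$. The fiber of $Y$ above such a problem is a single point. The image of $Y$ therefore has dimension $\dim Y$. ∎

For the lower bound, we show that raising the degree of $P_j$ by one adds at least $n_j$ conditions. The argument uses the standard proof of Hopf's dimension bound for complex bilinear maps without zero divisors.

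**Proposition 4.** *Let $\delta_j\ge1$ and fix $b=(P_i)_{i\ne j}$. Let $F_b\subseteq\mathcal P_j(\delta_j)$ and $F_b'\subseteq\mathcal P_j(\delta_j-1)$ consist of the $P_j$ for which $\rho(P(\cdot,y))\equiv0$. If $F_b'$ has codimension $e\ge1$, then $F_b$ has codimension at least $e+n_j$.*

*Proof.* Write $n=n_j$. Both sets are closed cones, so there is an $e$-dimensional subspace $H\subseteq\mathcal P_j(\delta_j-1)$ with $H\cap F_b'=\{0\}$.

Set $y=z^n$ and view $\mathbb C[z]$ as a free $\mathbb C[y]$-module with basis $1,\dots,z^{n-1}$. Let $\mathcal G$ be the space of matrices of multiplication by polynomials $g(z)$ of degree at most $n$. It has dimension $n+1$, and its elements have degree at most $1$ in $y$. Multiplication by $g\ne0$ is injective, so every nonzero $G\in\mathcal G$ has $\det G\not\equiv0$.

For nonzero $T\in H$ and $G\in\mathcal G$, the product $TG$ lies in $\mathcal P_j(\delta_j)$. Its determinant is $\det T$ times a nonzero element of $\mathbb K$, so $TG\notin F_b$ by (4). We obtain a morphism

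$$\mathbb P(H)\times\mathbb P(\mathcal G)\to\mathbb P(\mathcal P_j(\delta_j)),\qquad([T],[G])\mapsto[TG],$$

whose image avoids $\mathbb P(F_b)$.

This morphism pulls $\mathcal O(1)$ back to the ample bundle $\mathcal O(1,1)$, so it is finite. Its image is a projective variety of dimension $e-1+n$. Such a variety meets every projective variety of codimension at most $e-1+n$, which proves the claim. ∎

The remaining case is $e=0$. It can occur only when the other equations have infinitely many common zeros in $X(\mathbb K)$. We treat it by a Kronecker substitution, which removes one variable.

**Theorem 2.** *For all $d\ge1$ and $\delta\in\mathbb Z_{\ge0}^d$, the codimension of $\Sigma_\delta$ in $\mathcal P_\delta$ is $\kappa(\delta)$. In particular, for $d\ge2$, the PMEPs (1) with singular $R$ have the codimension given in (2). If all $n_i=n$, this codimension is $dn\tau_d+1$.*

*Proof.* Proposition 3 gives the upper bound. We prove the lower bound by induction on $d$ and, for fixed $d$, on $\sum_i\delta_i$. If $\delta=0$, then $\kappa(\delta)=1$, and the bound holds because $\rho\ne0$.

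Otherwise choose $j$ maximizing $n_j\delta_j$, and obtain $\delta'$ by lowering $\delta_j$ by one. Put $B=\prod_{i\ne j}\mathcal P_i(\delta_i)$.

*Step 1: there is a closed set $E\subseteq B$ of codimension at least $\kappa(\delta)$ such that $\operatorname{codim}F_b'\ge1$ for $b\notin E$.*

If $d=1$, take $E=\emptyset$. For $d\ge2$ and $k\le m$, let $r_k(x_k,y)$ be the value of $\rho$ on the $d-1$ matrix polynomials in $b$, with the variables $x_l$, $l\le m$, $l\ne k$, eliminated. Let $E_k$ be the set of $b$ for which $r_k(w,w^{\tau_k+1})\equiv0$.

The substitution $x_k=w$, $y=w^{\tau_k+1}$ identifies $B$ linearly with the space of problems with $d-1$ equations whose degrees in the hidden variable $w$ are

$$(\delta_i+1)(\tau_k+1)-1.$$

It identifies $E_k$ with the singular problems in that space. By induction on $d$, the codimension of $E_k$ is the minimum of $\kappa_{I,J}(\delta)$ over admissible pairs with $j\notin I$ and $k\in J$. Thus $E=\bigcup_kE_k$ has codimension at least $\kappa(\delta)$.

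If $b\notin E$, then every $r_k$ is nonzero. At a common zero in $X(\mathbb K)$ of the $\det P_i$ with $i\ne j$, the $k$th coordinate is either $\infty$ or a root of $r_k(\cdot,y)$. So there are finitely many such zeros. Choose $a\in\mathbb C$ different from all their coordinates. By (4), $P_j=\prod_k(x_k-a)^{\tau_k}I_{n_j}$ does not belong to $F_b'$.

*Step 2: $\operatorname{codim}\Sigma_\delta\ge\min\{\kappa(\delta),\ \kappa(\delta')+n_j\}$.*

The part of $\Sigma_\delta$ above $E$ has codimension at least $\kappa(\delta)$. Partition $B\setminus E$ into the finitely many nonempty constructible sets $B_e$ on which $\operatorname{codim}F_b'=e$.

The part of $\Sigma_{\delta'}$ above $B_e$ has codimension $\operatorname{codim}B_e+e$, and this is at least $\kappa(\delta')$ by induction. By Proposition 4, the part of $\Sigma_\delta$ above $B_e$ has codimension at least $\operatorname{codim}B_e+e+n_j$.

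*Step 3: $\kappa(\delta')+n_j\ge\kappa(\delta)$.*

Let $(I,J)$ be admissible. If $j\notin I$, then $\kappa_{I,J}(\delta')=\kappa_{I,J}(\delta)$. Suppose $j\in I$. We have $h_J\ge1+|J|$, and exactly $|J|$ indices lie outside $I$. The choice of $j$ therefore gives

$$\begin{aligned}
\kappa_{I,J}(\delta')+n_j&=1+\sum_{i\in I\setminus\{j\}}n_i\big((\delta_i+1)h_J-1\big)+n_j\delta_jh_J\\
&\ge1+\sum_{i\in I}n_i\delta_i+|J|\,n_j\delta_j\\
&\ge1+\sum_{i=1}^dn_i\delta_i=\kappa_{\{1,\dots,d\},\emptyset}(\delta).
\end{aligned}$$

Steps 2 and 3 complete the induction.

Now let all $\delta_i=\tau_d$. For $|I|=r$, the minimum of $\kappa_{I,J}$ uses the $r$ smallest sizes and the $d-r$ smallest of $\tau_1,\dots,\tau_m$. This gives (2). If all $n_i=n$, the $r$th term of the minimum in (2) is at least $nr(d-r+1)\tau_d\ge nd\tau_d$, and the term with $r=d$ equals $nd\tau_d$. ∎

In practical terms, a general affine family of PMEPs with $\kappa-1$ complex parameters has no member with a singular resultant. A general affine family with $\kappa$ parameters does have such a member.

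## 5. The Smith Form of the Tensor Dixon Resultant

To describe multiplicities, we identify the cokernel of $D$. Let $A=\mathbb C[W]$, graded by degree, and let $Q$ be the tuple with indeterminate coefficients. Consider the line bundles

$$L=\mathcal O(\tau_1,\dots,\tau_m),\qquad U=\mathcal O(\beta_1,\dots,\beta_m),$$

pulled back from $X$ to $X\times W$. Let $\mathcal I\subseteq U^{\oplus N}$ be the sum of the images of the maps $\widehat Q_i:(U\otimes L^{-1})^{\oplus N}\to U^{\oplus N}$. Put $\mathcal M=U^{\oplus N}/\mathcal I$.

**Proposition 5.** *There is an isomorphism of $A$-modules $\operatorname{coker}D(Q)\cong H^0(X\times W,\mathcal M)$.*

*Proof.* Form the complex

$$\mathcal K=U\otimes\bigotimes_{i=1}^d\Big[(L^{-1})^{\oplus n_i}\xrightarrow{\ Q_i\ }\mathcal O^{\oplus n_i}\Big].$$

Its term $\mathcal K_j$ is a sum of $N\binom dj$ copies of $U\otimes L^{-j}$. We place its generators in degree $j$ for the grading of $A$, so that the differentials preserve degree.

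On a standard affine chart of $X$, the entries of the matrices $Q_i(\mathbf x)$ can replace their constant coefficients as coordinates on the product of the chart with $W$. In these coordinates, $\mathcal K$ is a tensor product over $\mathbb C$ of a polynomial ring and $d$ two-term complexes. These complexes are given by generic square matrices in disjoint sets of variables, and each such matrix is injective. By the Künneth formula, $\mathcal K$ is a resolution of $\mathcal M$.

The degree of $U\otimes L^{-j}$ on the $k$th factor of $X$ is $(d-k-j)\tau_k-1$. For $1\le j\le m$, it equals $-1$ at $k=d-j$, so $\mathcal K_j$ has no cohomology. For $j=d$, the degrees are $-k\tau_k-1$, and $H^m(X,U\otimes L^{-d})$ has dimension $\mu$.

Splitting $0\to\mathcal K_d\to\dots\to\mathcal K_1\to\mathcal I\to0$ into short exact sequences gives graded isomorphisms

$$H^q(\mathcal I)\cong H^{q+m}(\mathcal K_d).$$

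Hence $H^1(\mathcal I)=0$, and $H^0(\mathcal I)$ is free of rank $N\mu$ with a basis in degree $d$.

By Proposition 2, the $N\mu$ columns of $D(Q)$ lie in $H^0(\mathcal I)$. They have degree $d$ and are linearly independent by Theorem 1, so they form a basis. The exact sequence

$$0\to H^0(\mathcal I)\to A^{N\mu}\to H^0(\mathcal M)\to0$$

finishes the proof. ∎

Now fix a PMEP and $y^*\in\mathbb C$, and put $\Lambda=\mathbb C[[y-y^*]]$. For $\xi\in X$, let $\mathcal O_\xi$ be the ring of formal power series in local coordinates at $(\xi,y^*)$. Define

$$M_\xi=\mathcal O_\xi^N\Big/\sum_i\widehat P_i\,\mathcal O_\xi^N,\qquad \ell_\xi=\dim_{\mathbb C}M_\xi/(y-y^*)M_\xi.$$

The module $M_\xi$ is the tensor product over $\mathcal O_\xi$ of the local cokernels of the $P_i$. Reducing modulo the maximal ideal shows that $\ell_\xi\ge\prod_i\dim\ker P_i(\xi,y^*)$.

**Theorem 3.** *Let $d\ge2$, and suppose that the set $Z$ of $\xi\in X$ for which $(\xi,y^*)$ is an extended solution is finite. Then, as $\Lambda$-modules,*

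$$\Lambda^{N\mu}/R\,\Lambda^{N\mu}\cong\bigoplus_{\xi\in Z}M_\xi.$$

*If the right side is $\Lambda^\nu\oplus\bigoplus_l\Lambda/(y-y^*)^{e_l}$ with all $e_l\ge1$, then $R$ has normal rank $N\mu-\nu$ and partial multiplicities $e_l$ at $y^*$. Moreover,*

$$\dim\ker R(y^*)=\sum_{\xi\in Z}\ell_\xi.\tag{5}$$

*Proof.* Each $\det Q_i$ annihilates $\mathcal M$, so $\mathcal M$ is a coherent sheaf on the subscheme $\mathcal Z\subseteq X\times W$ that these determinants define. The projection $\mathcal Z\to W$ is proper. The set $W^\circ$ over which its fibers are finite is therefore open, and the projection is finite over $W^\circ$.

Direct image under a finite morphism commutes with arbitrary base change. By hypothesis, the map $\operatorname{Spec}\Lambda\to W$ given by $P(\cdot,y)$ factors through $W^\circ$. Proposition 5 thus identifies $\Lambda^{N\mu}/R\Lambda^{N\mu}$ with the global sections of the pullback of $\mathcal M$.

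A finite algebra over the complete local ring $\Lambda$ is a product of complete local rings. These sections therefore split into the completed stalks $M_\xi$, $\xi\in Z$. The statement about rank and multiplicities follows from uniqueness of the Smith form. Reduction modulo $y-y^*$ gives (5). ∎

**Corollary 1.** *For a generic PMEP (1) with $d\ge2$, the resultant has degree $d\tau_d$ and an invertible leading coefficient. Its $d!\,N\tau_1\cdots\tau_d$ eigenvalues are simple, and taking the last coordinate is a bijection from the solutions to these eigenvalues. Each eigenspace is spanned by the block Vandermonde vector of the corresponding solution.*

*Proof.* Since $\rho$ is squarefree and homogeneous, $\rho(Q+wQ')$ has $dN\mu$ distinct nonzero roots in $w$ for generic $Q,Q'\in W$. For $P=Q+y^{\tau_d}Q'$, the polynomial $\det R$ then has $dN\mu\tau_d$ distinct roots. This is the largest possible degree, so the same holds generically, and the coefficient of $y^{d\tau_d}$ in $R$ is invertible.

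For each $k\le m$, the coefficients of $x_k^{\tau_k}$ in the $P_i$ form $d$ matrix polynomials in the other $d-1$ variables. Generically their $\rho$ is nonzero, so no extended solution has $x_k=\infty$. Each set $Z$ is then a projective variety contained in $\mathbb C^m$, and hence is finite. A simple eigenvalue has a one-dimensional eigenspace, so by (5) it lies below exactly one solution. ∎

## 6. Structured PMEPs

Graf and Townsend point out that applications often fall outside their genericity assumption, and they single out total degree systems. The results above also apply to such families.

### 6.1. Sparse Problems

Suppose $P_i$ may use only a prescribed nonempty set of monomials, with arbitrary matrix coefficients. Let $\mathcal B_i$ be the set of exponents of $\mathbf x$ in these monomials. It lies in the box $\prod_{k\le m}[0,\tau_k]$. For each nonempty face $F$ of the box, including the box itself, put

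$$\Delta_i^F=\{a-b:a,b\in\mathcal B_i\cap F\}.$$

The following criterion applies the usual solvability condition of sparse elimination [17] to each face.

**Corollary 2.** *The generic PMEP with the prescribed monomials has nonsingular $R$ if and only if, for every face $F$, there is a nonempty set $I\subseteq\{1,\dots,d\}$ such that*

$$\mathcal B_i\cap F\ne\emptyset\ \text{ for all }i\in I,\qquad \dim\operatorname{span}\bigcup_{i\in I}\Delta_i^F<|I|.$$

*If all the $\mathcal B_i$ are equal, this holds exactly when they contain every vertex of the box.*

*Proof.* By Theorem 1, we must decide whether $\rho$ vanishes on all tuples $Q$ supported on the $\mathcal B_i$. The space $X$ is a union of tori $X_F$. On $X_F$ we have $x_k=0$, $x_k=\infty$, or $x_k\in\mathbb C^*$, according as the $k$th coordinate on $F$ is $0$, is $\tau_k$, or varies. Only monomials with exponent in $F$ survive on $X_F$.

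Suppose the condition holds, and take $Q_i=q_iI_{n_i}$ with generic $q_i$. Fix $F$ and its set $I$. For $i\in I$, divide $q_i|_{X_F}$ by one of its monomials. The results are $|I|$ Laurent polynomials in fewer than $|I|$ monomials, with generic constant terms. They have no common zero. As this holds for every $F$, we have $\rho(Q)\ne0$.

Suppose the condition fails at $F$, and let $I^*=\{i:\mathcal B_i\cap F\ne\emptyset\}$. The other $Q_i$ vanish on $X_F$. Rado's theorem [18] says that a finite family of finite sets of vectors has linearly independent representatives if every $r$ of the sets span a space of dimension at least $r$. We can therefore choose independent vectors $a_i-b_i\in\Delta_i^F$ for $i\in I^*$. Take

$$Q_i=\operatorname{diag}(\mathbf x^{a_i}-\mathbf x^{b_i},\mathbf x^{a_i},\dots,\mathbf x^{a_i}),\qquad i\in I^*.$$

Their determinants vanish at the identity of $X_F$ and have independent gradients there. By the implicit function theorem, the common zero persists under small perturbations. Thus $\rho$ vanishes on an open set of tuples with these supports, and hence on all of them.

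For equal supports, the condition at a vertex requires that vertex to belong to the support. If all vertices do, then $I=\{1,\dots,d\}$ works for every face. ∎

### 6.2. Total Degree Problems

Suppose each $P_i$ has total degree at most $\tau\ge1$, and take all $\tau_k=\tau$. For $d\ge3$, the vertex $(\tau,\dots,\tau)$ is missing, so $R$ is always singular.

A substitution restores generic nonsingularity without changing the order of the matrix. It uses the map $X\to\mathbb P^m$ given by the elementary symmetric polynomials $e_1,\dots,e_m$, which Beauville [19] used to construct Ulrich bundles.

**Corollary 3.** *Consider a generic PMEP of total degree $\tau$.*

*(a) For every $d\ge2$, the resultant of the system $P_i(e_1(\mathbf x),\dots,e_m(\mathbf x),y)$, with all degree bounds equal to $\tau$, is nonsingular. Its finite eigenvalues, without regard to multiplicity, are exactly the last coordinates of the solutions of (1).*

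*(b) For $d=3$, the original resultant has order $2N\tau^2$ and normal rank $N\lfloor5\tau^2/4\rfloor$. Its rank drops at $y^*\in\mathbb C$ exactly when $y^*$ is the last coordinate of a solution.*

*Proof.* Let $T_i(\mathbf x)$ be the part of $P_i$ of degree $\tau$ in $\mathbf x$. It does not depend on $y$. Generically, the homogenizations of the $P_i(\cdot,0)$ to degree $\tau$ are not all singular at any point of $\mathbb P^m$. Indeed, this condition is open, and it holds for $1,x_1^\tau,\dots,x_m^\tau$ times identity matrices. Hence there is no solution with $y=0$, and the $\det T_i$ have no common zero in $\mathbb P^{m-1}$.

(a) The map $\mathbf x\mapsto(1:e_1:\dots:e_m)$ extends to a surjection $X\to\mathbb P^m$. The substituted system is the pullback of the homogenized system. Its extended solutions are therefore exactly the preimages of the solutions of (1). Theorem 1 proves the claim.

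(b) Generically, the coefficients of $x_1^\tau$ and $x_2^\tau$ in $P_1$ are invertible. For each $y^*$, the only point of $Z$ at infinity is then $\xi=(\infty,\infty)$. The affine part of $Z$ is finite, since a curve would give a common zero of the $\det T_i$. Thus Theorem 3 applies at every $y^*$.

In the coordinates $u_k=1/x_k$ at $\xi$, the matrix $P_i$ is $T_i(u_2,u_1)$ plus terms of higher order in $u$. Let $H_e$ be the space of binary forms of degree $e$, with $H_e=0$ for $e<0$, and consider

$$\phi_e:(H_{e-\tau}^N)^3\to H_e^N,\qquad(\mathbf g_i)\mapsto\sum_i\widehat T_i(u_2,u_1)\mathbf g_i.$$

Put $a=\lfloor\tau/2\rfloor$ and $b=\tau-a$. First let the three forms be $u_1^\tau$, $u_2^\tau$, and $u_1^au_2^b$ times identity matrices. Inspection of monomials shows that $\phi_e$ is injective for $e<\tau+a$ and surjective for $e\ge\tau+a$. The cokernels have total dimension $N(\tau^2-ab)$. The same statements hold for generic $T_i$, because the rank conditions for $e\le\tau+a$ are open and imply the rest.

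By injectivity, an element of $\sum_i\widehat P_i(\cdot,y^*)\,\mathbb C[[u]]^N$ of order $e<\tau+a$ has its lowest term in the image of $\phi_e$. By surjectivity, this also holds for larger $e$. Conversely, every nonzero element of the image of $\phi_e$ occurs as such a lowest term. Therefore $\ell_\xi=N(\tau^2-ab)$ for every $y^*$.

By (5), the rank of $R(y^*)$ is $N(\tau^2+ab)=N\lfloor5\tau^2/4\rfloor$ when there is no solution above $y^*$, as happens at $y^*=0$. It is smaller otherwise. ∎

For total degree problems with $d\ge4$, the sets $Z$ are infinite. Theorem 3 does not apply, and we do not determine the normal rank of the original resultant.

## 7. Examples

The two small systems in [1] both have $d=2$ and $(\tau_1,\tau_2)=(2,1)$.

### 7.1. A Nonsingular Resultant

The running example of [1, Section 3] has $\det P_1=x^4-2$ and $\det P_2=x^2y^2+xy-1$. Theorem 1 gives

$$\det R(y)=\pm\prod_{x^4=2}(x^2y^2+xy-1)=\pm(4y^8-14y^4+1).$$

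Its eight roots include the eigenvalue $y\approx-1.3606$ computed there.

### 7.2. A Singular Resultant

The system in [1, Section 5.1] is

$$P_1=\begin{bmatrix}0&x^2+1\\2&0\end{bmatrix},\qquad P_2=\begin{bmatrix}-1&xy\\-1&1\end{bmatrix}.$$

Its solutions are $(\pm\mathrm i,\mp\mathrm i)$, and each has a one-dimensional local module. At $x=\infty$, with $u=1/x$, the cokernel of $P_1$ is $\mathcal O_\infty/(u^2)$. Modulo $u^2$, the only nonzero entry of $P_2$ is $uy$. Hence

$$M_\infty\cong\mathcal O_\infty/(u^2,uy)\oplus\mathcal O_\infty/(u^2)\cong\Lambda^3\oplus\Lambda/(y).$$

By Theorem 3, the Smith form of $R$ is

$$\operatorname{diag}\big(1,1,1,1,\,y(y^2+1),\,0,0,0\big).$$

The point at infinity accounts for both the rank deficiency and the spurious eigenvalue $y=0$. This agrees with direct expansion of (3). (The matrix printed in [1] omits the entry $-y$ in position $(1,4)$.)

## References

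[1] E. Graf, A. Townsend, A hidden variable resultant method for the polynomial multiparameter eigenvalue problem, arXiv:2503.22887, 2025.

[2] F. V. Atkinson, *Multiparameter Eigenvalue Problems*, Academic Press, 1972.

[3] G. Heinig, The concepts of a Bezoutiant and a resultant for operator bundles, Funct. Anal. Appl. 11 (1977).

[4] S. Barnett, P. Lancaster, Some properties of the Bezoutian for polynomial matrices, Linear Multilinear Algebra 9 (1980).

[5] I. M. Gelfand, M. M. Kapranov, A. V. Zelevinsky, *Discriminants, Resultants, and Multidimensional Determinants*, Birkhäuser, 1994.

[6] P. Pedersen, B. Sturmfels, Product formulas for resultants and Chow forms, Math. Z. 214 (1993).

[7] T. Saxena, *Efficient Variable Elimination Using Resultants*, Ph.D. thesis, SUNY Albany, 1997.

[8] A. Dickenstein, I. Z. Emiris, Multihomogeneous resultant formulae by means of complexes, J. Symbolic Comput. 36 (2003).

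[9] J. Weyman, A. Zelevinsky, Determinantal formulas for multigraded resultants, J. Algebraic Geom. 3 (1994).

[10] W. C. Waterhouse, The codimension of singular matrix pairs, Linear Algebra Appl. 57 (1984).

[11] A. Dmytryshyn, F. M. Dopico, Generic matrix polynomials with fixed rank and fixed degree, arXiv:1612.04085.

[12] D. Tseng, Collections of hypersurfaces containing a curve, arXiv:1702.06517.

[13] L. Busé, M. Chardin, N. Nemati, Multigraded Sylvester forms, duality and elimination matrices, arXiv:2104.08941.

[14] E. Lindy, V. Noferini, The Smith form of Sylvester and Bézout matrices for zero-dimensional ideals, preprint, 2025.

[15] D. Eisenbud, F.-O. Schreyer, Resultants and Chow forms via exterior syzygies, with an appendix by J. Weyman, J. Amer. Math. Soc. 16 (2003).

[16] C. Krattenthaler, Advanced determinant calculus, Sém. Lothar. Combin. 42 (1999).

[17] B. Sturmfels, On the Newton polytope of the resultant, J. Algebraic Combin. 3 (1994).

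[18] R. Rado, A theorem on independence relations, Quart. J. Math. 13 (1942).

[19] A. Beauville, An introduction to Ulrich bundles, Eur. J. Math. 4 (2018).
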